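# The Number of Parallel Decoding Rounds of Array BP-XOR Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array BP-XOR code lets a master recover $kb$ entries of a matrix product from any $k$ of $n$ nodes by peeling. We study how many parallel rounds this takes. For all $2\le k<n$, we construct exactly MDS codes of degree at most $k+2$ and height $b\le 2^{O(n^2)}$ that decode in $O(n^{10})$ rounds. When $k/n$ is bounded away from $0$ and $1$, every exactly MDS code needs $\Omega(n/\log n)$ rounds if its degree is polynomial in $n$, and $\Omega(\log n)$ rounds whatever its degree. At such rates, any fixed overhead $0<\epsilon\le1$ changes the answer. For $b\ge\log^2n$ the least number of rounds is then $\Theta(\log^*n+\log n/\log b)$, and for $b\ge n^{\Omega(1)}$ it is $\log^*n+O(1)$. The standard Mojette construction needs at least $b/2-O(k^2)$ rounds.

## I. Introduction

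Once coding has removed the effect of stragglers from a distributed matrix product, the decoder can become the slowest stage. For this reason Arslan [1] proposed array BP-XOR codes for the task. Each of $n$ nodes returns a column of about $b$ sums of entries of the product. The master recovers all $kb$ entries from any $k$ columns by belief propagation (BP), which here means peeling.

The latency formulas of [1, Sec. IV-A] divide the work of peeling among the master's processors, and the conclusion of [1] leaves parallel decoding across the cluster to later work. A peeling step, however, must wait for the steps on which it depends. This paper asks how short these chains of dependence can be made.

### A. Array BP-XOR Codes and Iteration Counts

Wang [2] introduced array BP-XOR codes and treated the maximum distance separable (MDS) cases $k=2$ and $k=n-2$. Paterson, Stinson and Wang [3] gave necessary conditions on the degrees and characterized the codes of degree two. Arslan [1], [4] allowed a small overhead and obtained codes from the Mojette transform. Zigzag-decodable codes [5] are closely related. We know of no earlier study of the least number of rounds for these codes.

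Iteration counts have been studied for random ensembles. Khandekar and McEliece [6] conjectured that a gap $\epsilon$ to capacity costs about $1/\epsilon$ iterations. Sason and Wiechman [7] proved a lower bound of this order on the erasure channel for several ensembles with a nonvanishing fraction of degree-two variable nodes. Jiang, Mitzenmacher and Thaler [8] showed that a random uniform hypergraph on $m$ vertices, below its threshold, peels in $\Theta(\log\log m)$ rounds. Our setting differs in that the code is arbitrary and every set of $k$ columns must decode.

### B. Motivation and Contributions

Table I lists the results. Here $\sigma$ is the largest degree, $\epsilon$ is the overhead and $C$ is a constant.

**Table I.** Decoding rounds when $k/n$ is bounded away from $0$ and $1$ and $n$ is large.

| Codes | Necessary | Achieved |
|---|---|---|
| Mojette, consecutive integer slopes [1] | $b/2-O(k^2)$ | |
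| Exactly MDS, $\sigma\le n^{O(1)}$ | $\Omega(n/\log n)$ | $O(n^{10})$, with $\sigma\le k+2$ and some $b\le2^{O(n^2)}$ |
| Exactly MDS, any $\sigma$ | $\Omega(\log n)$ | as above |
| Fixed $0<\epsilon\le1$, $b\ge\log^2n$ | $\log^*n+\frac{\log n}{\log(Cb)}-C$ | $\log^*n+\frac{\log n}{\log(b/\log n)}+\frac C\epsilon$ |

Thus, at constant rate and polynomial degree, zero overhead costs $n^{\Theta(1)}$ rounds.

The exact construction is our main contribution. It must decode each of the $\binom nk$ sets of survivors without one spare symbol, and it cannot treat these sets one after another. We use Mojette-like strips, which waste symbols only at their ends. The key step is an identity (Lemma III.6) by which running strips can start new ones without waste, at polynomial cost per strip. The number of strips can then grow exponentially within polynomially many rounds.

Several ingredients are borrowed. Our basic block is the diagonal matching field of Sturmfels and Zelevinsky [9], and our orientations are analogues of Postnikov's perfect orientations [10]. The codes with overhead combine an LT layer [11] with a cascade, as in [12]. The tower-like shrinking of the cascade is familiar from other round-limited problems, such as sparse set disjointness [13]. The matching lower bound uses the standard device of sprinkling.

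Section II gives the model. Section III treats exactly MDS codes, and Section IV treats constant overhead. Section V returns to latency, and Section VI concludes. Three supporting proofs are in the appendices.

## II. System Model

A code has a set $V$ of $K=kb$ information symbols and $n$ columns of coded symbols, where $2\le k<n$. A coded symbol is the sum of a subset of $V$, and we identify it with that subset. The size of the subset is its *degree*, and $\sigma$ is the largest degree. We call $b$ the *height* and $r=k/n$ the *rate*, and put $q=1-r$.

Let $\mathcal S$ be the family of $k$-sets of columns, and let $\mathcal S_j=\{S\in\mathcal S:j\in S\}$. The code has *overhead at most* $\epsilon$ if every $S\in\mathcal S$ holds at most $(1+\epsilon)K$ coded symbols. By averaging, the total number $N$ of coded symbols is then at most $(1+\epsilon)nb$.

**Definition II.1.** Suppose that the columns in $S$ survive. In one *round*, every surviving coded symbol with exactly one unknown member *releases* that member. A code is *decodable in $D$ rounds* if, for every $S\in\mathcal S$, all of $V$ is known after $D$ rounds. A decodable code with overhead $0$ is *exactly MDS*.

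**Example 1.** Three columns of the code in [1, Table I] are $(v_1,\,v_2+v_3)$, $(v_2,\,v_1+v_4)$ and $(v_1+v_2,\,v_3+v_4)$. The first and second decode in two rounds. The first and third need four.

**Proposition II.2.** *The Mojette code of [1, Sec. III-C] with consecutive integer slopes needs at least $b/2-O(k^2)$ rounds.*

*Proof.* See Appendix A. ∎

Logarithms are natural, and $\log^*n$ is the least $j$ for which the iterated exponential $\exp^{(j)}(1)$ is at least $n$. The phrase *at constant rate* means that $r\in[\delta,1-\delta]$ for a fixed $\delta>0$ and that $n$ is sufficiently large. The positive constants $c$ and $C$ depend only on $\delta$ and may change from line to line.

## III. Exactly MDS Array BP-XOR Codes

### A. Bounds on the Number of Rounds

**Theorem III.1.** *At constant rate, let a code with overhead at most $\epsilon\le1/4$ be decodable in $D$ rounds. Put $L=\min\{n,\log(1/\epsilon)\}$, with $L=n$ if $\epsilon=0$. Then*
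$$D\ge \frac{cL}{\log(2\sigma)}\qquad\text{and}\qquad D\ge c\log L-C.$$

*Proof.* Choose $S\in\mathcal S$ uniformly. Let $\tau_v$ be the round in which $v$ is released, and fix a coded symbol $M_S(v)$ that releases it. Let $\mu_t$ be the expected fraction of $v\in V$ with $\tau_v>t$. Then $\mu_0=1$ and $\mu_D=0$.

Call a surviving coded symbol *$t$-late* if it is not $M_S(v)$ for any $v$ with $\tau_v\le t$. Since $M_S$ is injective, the expected number of $t$-late symbols is at most $(\mu_t+\epsilon)K$. A coded symbol can release a member only after its other members are known. Hence:

$(*)$ If $\tau_v\ge t$, then every surviving coded symbol containing $v$, other than $M_S(v)$, is $t$-late.

Given $h$ columns, the probability that at most one survives is at most $hq^{h-1}$. Every $v$ occurs in at least $n-k+1$ columns. So $v$ has a second surviving coded symbol except with probability $nq^{n-k}$, and $(*)$ gives
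$$\mu_{t-1}\le\sigma(\mu_t+\epsilon)+nq^{n-k}.$$
With $\theta=\epsilon+nq^{n-k}$, this implies $\mu_{t-1}+\theta\le2\sigma(\mu_t+\theta)$. Therefore $(2\sigma)^D\theta\ge1$. The first bound follows because $\log(1/\theta)\ge cL$. The second is proved in Appendix B. ∎

For $\epsilon=0$, statement $(*)$ also shows that a symbol released last lies in only one surviving coded symbol. Thus $Knq^{n-k}\ge1$, and at constant rate the height in the next theorem must be at least exponential.

**Theorem III.2.** *For all $2\le k<n$ there is an exactly MDS array BP-XOR code with $\sigma\le k+2$ and $b\le2^{O(n^2)}$ that is decodable in $O(n^{10})$ rounds. The implied constants are absolute.*

The rest of this section proves Theorem III.2. The code is made of strips, called strands, whose loose ends are repaired with the help of other strands. There are two repairs. The cheap one needs $O(n^6)$ helpers per strand, located at the end being repaired. The expensive one needs exponentially many helpers, but they may be located elsewhere. We start a few strands expensively and multiply them cheaply until there are enough helpers for the expensive repairs. We then reduce their number in the same way.

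### B. Labelled Graphs and Strands

**Definition III.3.** A *labelled graph* is a bipartite multigraph on *variables* and *checks*, possibly with half-edges, called *stubs*. Each check belongs to a column, and each edge or stub has a label $A\subseteq\mathcal S$. The labels at a variable partition $\mathcal S$. The labels at a check in column $j$ partition $\mathcal S_j$. Empty parts are allowed, and stubs with empty label are discarded.

The *$S$-orientation* directs an edge or stub from the check side to the variable side if its label contains $S$, and the other way otherwise. The *boundary* $\partial G$ of a finite labelled graph is the formal sum with a term $+[A]$ for each variable stub labelled $A$ and a term $-[A]$ for each check stub labelled $A$. We set $[\emptyset]=0$.

**Lemma III.4.** *Let $G$ be a finite nonempty labelled graph without stubs. Suppose that every directed walk in every $S$-orientation has at most $\ell$ edges. Then $G$ yields an exactly MDS code decodable in $\ell$ rounds.*

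*Proof.* Delete the edges with empty label. No parallel edges remain, since they would form a directed cycle for some $S$. Let each check be the sum of its neighbours.

The edges whose label contains $S$ match the variables bijectively with the checks in the columns of $S$. Hence all $k$-sets of columns hold equally many checks. As $k<n$, all columns have the same height $b$, and there are $kb$ variables.

In the $S$-orientation, the check matched to $v$ points to $v$, and its other neighbours point to it. Induction on the length of the longest walk ending at $v$ completes the proof. ∎

For a column $j$ and a set $P$ of other columns, put
$$A(j,P,s)=\{S\in\mathcal S_j:|S\cap P|=s\}.$$
The nonempty sets of this form are the *basic labels*. Singletons are basic, since $\{S\}=A(j,S\setminus\{j\},k-1)$ for $j\in S$.

Let $\pi=(j_1,\dots,j_n)$ be an order of the columns, and let $P_a=\{j_1,\dots,j_{a-1}\}$. The *block* of order $\pi$ has variables $v_1,\dots,v_k$ and checks $c_1,\dots,c_n$, with $c_a$ in column $j_a$. For $i\le a\le i+n-k$, it has an edge $v_ic_a$ labelled $A(j_a,P_a,i-1)$. This label says that $j_a$ is the $i$th survivor, so the block is a labelled graph without stubs. Every basic label occurs in some block.

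The *strand* of order $\pi$ has a copy of each vertex of the block at each *position* $x\in\mathbb Z$. For each edge $v_ic_a$, it joins $(v_i,x)$ to $(c_a,x-ia)$ with the same label.

**Lemma III.5.** *In any $S$-orientation of a strand, a directed walk from position $x$ to position $x'$ has at most $4(x'-x)+13n^2$ edges. In particular, there is no directed cycle, and $x'>x-4n^2$.*

*Proof.* Let $a_1<\dots<a_k$ be the places of the survivors in $\pi$, and define
$$\psi(v_i,x)=2x-2(a_1+\dots+a_i)+a_i.$$
Two consecutive edges lead from $(v_i,x)$ to $(v_h,\,x+(h-i)a_h)$ for some $h\ne i$. If $h>i$, then $\psi$ increases by
$$2\sum_{i<l\le h}(a_h-a_l)+(a_h-a_i)\ge1.$$
If $h<i$, it increases by
$$2\sum_{h<l\le i}(a_l-a_h)-(a_i-a_h)\ge1.$$
Also $-2n^2\le\psi-2x\le0$, and one edge changes the position by at most $n^2$. A walk with $\ell$ edges therefore satisfies $(\ell-2)/2\le2(x'-x+2n^2)+2n^2$. ∎

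Restrict a strand to an interval of more than $n^2$ positions. The cut edges become variable stubs near its start and check stubs near its end. They contribute $\Phi_\pi$ and $-\Phi_\pi$ to the boundary, respectively, where
$$\Phi_\pi=\sum_{i,a} ia\,[A(j_a,P_a,i-1)].$$

### C. Cancelling the Ends of Many Strands

Call a finite labelled forest *admissible* if its stubs have basic labels, its checks have degree at most $k+2$ (counting stubs), and its trees have diameter $O(n)$. A formal sum $z$ has *cost at most* $w$ if both $z$ and $-z$ are boundaries of admissible forests with at most $w$ stubs. Cost is subadditive under sums and differences.

**Lemma III.6.** *The sum $\sum_\pi\Phi_\pi$ over all $n!$ orders has cost $O(n^6\,n!)$.*

*Proof.* Regard a vertex $y$ of a block as a tree whose edges have become stubs. The other vertices of the block, treated in the same way, have total boundary $-\partial y$. So $\partial y$ has cost $O(n^2)$. In particular, $\sum_s[A(j,P,s)]$ and $[\mathcal S_j]$ have cost $O(n^2)$.

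Take a block whose order begins with $j$. Its check $c_1$ has just one edge, labelled $\mathcal S_j$. The other labels at $v_1$ partition $\mathcal S\setminus\mathcal S_j$, and their formal sum $R_j=\partial v_1+\partial c_1$ has cost $O(n^2)$. Thus any partition of $\mathcal S_j$ can be placed at a variable, provided that we add the stubs of $R_j$.

Put
$$G(j,P)=\sum_s s\,[A(j,P,s)],\qquad L_{jl}=\mathcal S_j\cap\mathcal S_l=A(j,\{l\},1).$$
We claim that, for $l\notin P\cup\{j\}$,
$$z=G(j,P\cup\{l\})-G(j,P)-[L_{jl}]\quad\text{has cost }O(n^3).\tag{1}$$

Write $A_t=A(j,P,t)$, $B_t=A(j,P\cup\{l\},t)$, $H_t=A_t\cap\mathcal S_l$ and $L'=A(j,\{l\},0)$. The sets $H_0,\dots,H_{k-2},L'$ partition $\mathcal S_j$. For each $1\le s\le k-1$, so do the sets
$$B_0,\dots,B_{s-1},\quad H_{s-1},\quad A_s,\dots,A_{k-1}.$$
Form a star whose centre carries the first partition and whose $s$th leaf carries the second. Join the $s$th leaf to the centre along the label $H_{s-1}$, and leave the other labels as stubs.

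If the centre is a variable and the leaves are checks in column $j$, the star is admissible and has boundary
$$z+\big([L_{jl}]+[L']\big)-(k-1)\sum_t[B_t]+R_j.$$
If the centre is a check and the leaves are variables, the first three terms change sign and the last becomes $(k-1)R_j$. In both cases the terms other than $\pm z$ have total cost $O(n^3)$. This proves (1).

Add the elements of $P$ one at a time. Since $G(j,\emptyset)=0$, we find that
$$G(j,P)-\sum_{l\in P}[L_{jl}]\quad\text{has cost }O(n^4).\tag{2}$$
When $P$ contains every column but $j$, we have $G(j,P)=(k-1)[\mathcal S_j]$. Hence $\sum_{l\ne j}[L_{jl}]$ has cost $O(n^4)$.

Finally,
$$\Phi_\pi=\sum_a a\Big(G(j_a,P_a)+\sum_s[A(j_a,P_a,s)]\Big).$$
By (2), this differs from $\sum_{a'<a}a\,[L_{j_aj_{a'}}]$ by a sum of cost $O(n^6)$. Summing the latter expression over $\pi$ gives
$$(n-2)!\sum_a a(a-1)\cdot\sum_j\sum_{l\ne j}[L_{jl}],$$
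which has cost $O(n^6\,n!)$. ∎

### D. Capping a Single Strand

**Lemma III.7.** *The following labelled graphs exist. Each has $2^{O(n^2)}$ vertices and stubs.*

*(a) For each $S_0\in\mathcal S$, a "source" tree with a root check stub labelled $\{S_0\}$, such that in no orientation does a walk enter by another stub and leave by the root.*

*(b) For each nonempty $A\subseteq\mathcal S$, a "sink" tree with a root variable stub labelled $A$, such that in no orientation does a walk enter by the root and leave by another stub.*

*(c) For each $j$, an admissible forest with boundary $-\sum_{S\in\mathcal S_j}[\{S\}]$.*

*In (a) and (b), the diameter is $O(n)$, checks have degree at most $4$, and all stubs but the root are variable stubs with singleton labels.*

*Proof.* To *fill* a variable means to give it a singleton stub for every set not yet covered by its labels.

(a) Let $S_0=\{s_1,\dots,s_k\}$ and $T_i=\mathcal S_{s_1}\cap\dots\cap\mathcal S_{s_i}$. Take a path $c_1v_1c_2\cdots v_{k-1}c_k$ with $c_i$ in column $s_i$. Label $c_iv_i$ by $T_i$ and $v_{i-1}c_i$ by $\mathcal S_{s_i}\setminus T_{i-1}$. Put the root $T_k=\{S_0\}$ at $c_k$, and fill the variables. For $S\ne S_0$ the root points inward. For $S=S_0$ all other stubs point outward.

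(b) Split $A$ into parts $A_1,A_2$ of size at most $\lceil|A|/2\rceil$. Start with a variable carrying the root. For each $S'\notin A$, join it by an edge labelled $\{S'\}$ to a new check in some column $j\in S'$. If $A=\{S\}$, choose $j\notin S$.

At this check, attach sink trees for those of $A_1\cap\mathcal S_j$ and $A_2\cap\mathcal S_j$ that are nonempty. Give the remaining part of $\mathcal S_j$ to an edge ending at a new, filled variable. The recursion stops at singletons and has depth $O(n)$. Its branching is at most $2^{n+1}$.

A walk can enter by the root only if $S\in A$. It can then continue only to one of the new checks. If $j\notin S$, that check has no outgoing edge. Otherwise its only outgoing edge is the root of a smaller sink tree. Induction gives the claim.

(c) Start with a check in column $j$ having one stub, labelled $\mathcal S_j$. Whenever a check stub has a label $A$ with $|A|\ge2$, attach to it a variable with the stubs of $R_j$ and an edge labelled $\mathcal S_j\setminus A$. Let that edge end at a new check in column $j$ whose two stubs halve $A$. After depth $O(n)$, the check stubs are exactly the singletons of $\mathcal S_j$. Cancel the copies of $R_j$ in the boundary by adding block vertices. ∎

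To *cap* a finite strand, split each stub at its start into singleton stubs and attach a source to each. Attach a sink to each stub at its end. Every tree is attached by a single edge, so all orientations remain acyclic.

The boundary of a capped strand can be cancelled. Suppose that its caps contain $\nu$ variables, and $\kappa_j$ checks in column $j$. Count the labels containing $S$ from both sides. The strand itself has $k$ variables and one check per column at each position, so the boundary is
$$\sum_S\Big(\nu-\sum_{j\in S}\kappa_j\Big)[\{S\}].$$
Let $\beta=\max\{\nu,\kappa_1,\dots,\kappa_n\}$. Add $k\beta-\nu$ isolated filled variables and, for each $j$, add $\beta-\kappa_j$ copies of the forest in (c). The total boundary is now zero. The number of stubs involved is $2^{O(n^2)}$ and does not depend on the length of the strand.

### E. The Construction

Stubs with total boundary zero can be paired so that each pair consists of a variable stub and a check stub with the same label. Let such a pair sit at $v$ and $c$ and have basic label $A$. To *join it through* a strand, choose an edge $v'c'$ of that strand labelled $A$. Delete this edge, and replace the stubs by edges $vc'$ and $v'c$, both labelled $A$. This preserves all partition conditions.

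We call the two new edges *links* and the strand their *helper*. In every orientation, one link is *outbound*: it leaves the helper at the tail of the deleted edge. The other is *inbound*: it enters the helper at the head of that edge.

A *squad* consists of $n!$ strands of each of the $n!$ orders.

**Lemma III.8.** *There is an integer $M=O(n^6)$ such that the stubs at the starts of one squad, together with those of an admissible forest, can all be joined through $M$ other squads, with each helper used at most once. The same holds for the ends.*

*Proof.* Take one strand of each order, and add the forest given by Lemma III.6. There are $p\le Mn!$ pairs of stubs, for a suitable $M=O(n^6)$. Assign to each pair an order whose block contains its label. Now take the images of this arrangement under all $n!$ permutations of the columns. Together they serve one squad and request exactly $p$ helpers of each order. ∎

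**Construction III.9.** Put $\Lambda=10n^2$, $s_0=M$ and $s_t=s_{t-1}+\lfloor s_{t-1}/M\rfloor$. Let $Z=2^{O(n^2)}$ be the number of stub pairs that arise when $M$ squads are capped and their boundary is cancelled. Let $T$ be the least positive integer with $s_T\ge Z$. A pair is joined *in slot $t$* if the variable of the deleted edge has position $t\Lambda$.

1. Take $M$ squads on the interval $[0,(2T+2)\Lambda)$ and cap them.
2. For $t=1,\dots,T$, add $\lfloor s_{t-1}/M\rfloor$ squads on the interval $[t\Lambda,(2T+2-t)\Lambda)$. Using Lemma III.8, join their starts in slot $t$ and their ends in slot $2T+2-t$. The helpers are the $s_{t-1}$ squads added earlier, with each strand used at most once per slot.
3. Add the forests that cancel the boundary of the capped strands. Join the resulting $Z$ pairs in slot $T+1$, through distinct helpers.

Step 3 is possible because at least $Z$ strands of each order pass through slot $T+1$.

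*Proof of Theorem III.2.* Since $s_t\ge(1+1/(2M))s_{t-1}$, we have $T=O(Mn^2)=O(n^8)$. Also $s_T\le2\max\{Z,M\}$. The construction therefore gives a labelled graph without stubs, with $2^{O(n^2)}$ vertices and check degrees at most $k+2$. By Lemma III.4, it remains to bound the length of a directed walk.

Fix $S$. Let $e$ and $e'$ be consecutive links on a walk, in slots $t$ and $t'$. We claim that $t'\ge t$, and that if $t'=t$ then $e$ is outbound and $e'$ is inbound. There are three cases.

*The link $e$ enters a tree of an added forest.* Then $e'$ leaves the same tree. Both links have the same slot, $e$ is outbound and $e'$ is inbound.

*The link $e$ enters a cap.* From a source, the walk cannot enter the strand, by Lemma III.7(a). From a sink it may enter the strand, within $n^2$ of position $(2T+2)\Lambda$. By Lemma III.5, it can then reach neither a slot nor a source. By Lemma III.7(b), it cannot leave through a sink. As $e'$ exists, the walk must instead stay in the tree that it entered. So $t=t'=T+1$, $e$ is outbound and $e'$ is inbound.

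*The link $e$ enters a strand.* It does so within $n^2$ of position $t\Lambda$, where $t\ge1$. The walk cannot reach a source and cannot leave through a sink. So $e'$ leaves the strand within $n^2$ of $t'\Lambda$, and Lemma III.5 gives $t'\ge t$.

Suppose in this last case that $t'=t$. If the strand starts or ends in this slot, then $e$ is outbound and $e'$ is inbound. Otherwise it is the helper of exactly one pair in this slot, and the walk goes from the head of the deleted edge to its tail. That edge would close a directed cycle in the strand, contrary to Lemma III.5. The claim follows.

A walk therefore uses at most two links per slot, in nondecreasing order of slots. Between consecutive links it has $O((t'-t+1)n^2)$ edges, by Lemma III.5 and the diameter bounds. Any part without links, including the first and the last, has $O(Tn^2)$ edges. The total is $O(Tn^2)=O(n^{10})$. ∎

## IV. Array BP-XOR Codes with Constant Overhead

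### A. Lower Bound

**Theorem IV.1.** *At constant rate, a code with overhead at most $1$ and height $b\ge\log n$ needs*
$$D\ge\log^*n+\frac{\log n}{\log(Cb)}-C$$
*rounds.*

*Proof.* We erase columns while decoding is under way. Let $S_0$ contain all columns, and let $U_0=V$. In round $t$, let $Q_t$ be the set of coded symbols in $S_{t-1}$ with exactly one member in $U_{t-1}$. We choose $S_t\subseteq S_{t-1}$. Then $U_t$ is obtained from $U_{t-1}$ by removing the members released by those symbols of $Q_t$ that lie in $S_t$.

By induction on $t$, a decoder that receives only a subset of $S_t$ knows no member of $U_t$ after $t$ rounds. So $U_D$ must be empty if at most $qn$ columns are erased. The sets $Q_t$ are disjoint, because a symbol of $Q_t$ is either erased or has no member in $U_t$. Thus $\sum_t|Q_t|\le N\le2nb$.

*Random phase.* In round $t$, erase each column independently with probability $\eta_t=q2^{-t-2}$. If $v\in U_{t-1}$ lies in $m_v$ symbols of $Q_t$, it stays unknown with probability at least $\eta_t^{m_v}$. Write $\mathbb E|U_t|=Ke^{-\lambda_t}$. Since $\sum_vm_v\le N\le2K/\delta$, Jensen's inequality gives
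$$\lambda_t\le\lambda_{t-1}+\frac2\delta\log(1/\eta_t)\,e^{\lambda_{t-1}}.$$
For a large constant $y_0=y_0(\delta)$, the numbers $y_t=\lambda_t+t+y_0$ therefore satisfy
$$y_t\le y_{t-1}+1+\tfrac12e^{y_{t-1}}\le e^{y_{t-1}}.$$
Let $j$ be the largest integer with $\exp^{(j)}(y_0)\le\log\log n$. Then $j\ge\log^*n-C$ and $\mathbb E|U_j|\ge K/\log n$.

Each column has been erased with probability at most $q/4$. By Hoeffding's inequality, more than $qn/2$ are erased with probability at most $e^{-q^2n/8}$. We can thus fix an outcome with at most $qn/2$ erasures and $|U_j|\ge K/(2\log n)\ge k/2$. In particular, $d=D-j$ is positive.

*Greedy phase.* For $j<t\le D$, put $f_t=1+4d|Q_t|/(qn)$. Suppose that $|U_{t-1}|\ge f_t$. Take the $\lceil|U_{t-1}|/f_t\rceil$ members of $U_{t-1}$ with the smallest $m_v$. They lie in at most $2|Q_t|/f_t\le qn/(2d)$ symbols of $Q_t$. Erase the columns of those symbols, so that $|U_t|\ge|U_{t-1}|/f_t$.

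By the inequality of arithmetic and geometric means, every partial product of the $f_t$ is at most $F^d$, where $F=1+4N/(qn)\le Cb$. If $|U_j|\ge F^d$, all $d$ steps can be carried out. They leave $U_D\ne\emptyset$ with at most $qn$ erasures in total, which is impossible. Hence $(Cb)^d>k/2$, and the theorem follows. ∎

### B. A Matching Construction

**Theorem IV.2.** *Fix $0<\epsilon\le1$. At constant rate, for $n\ge n_0(\delta,\epsilon)$ and $b\ge\log^2n$, there is a code with at most $(1+\epsilon)b$ symbols per column and $\sigma\le Cn/\epsilon$ that is decodable in at most*
$$\log^*n+\frac{\log n}{\log(b/\log n)}+\frac C\epsilon$$
*rounds.*

The code consists of layers, each of which adds symbols to every column. The first layer recovers most of $V$, and each later layer serves one round.

**Lemma IV.3.** *Fix $0<\gamma\le1/10$. At constant rate, for $n\ge n_0(\delta,\gamma)$ and $b\ge\log^2n$, there is a layer with at most $(1+3\gamma)b$ symbols per column and degrees bounded in terms of $\gamma$, such that for every $S$ at most $8/\gamma+1$ rounds leave at most $\gamma^2K$ symbols unknown.*

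*Proof.* See Appendix C. ∎

**Lemma IV.4.** *Let $u\ge u'\ge1$, and let sets $U_S\subseteq V$ with $|U_S|\le u$ be given for $S\in\mathcal S$. Add to each column*
$$h=\Big\lceil\frac ek\Big(u\log\frac{eu}{u'}+\frac{nu}{u'}\Big)\Big\rceil$$
*symbols, each containing each member of $V$ independently with probability $1/u$. With probability at least $1-(2/e)^n$, for every $S$ one round reduces the unknown set $U_S$ to fewer than $u'$ members.*

*Proof.* Fix $S$ and a set $Y$ of $a=\lceil u'\rceil$ members of $U_S$. Each of the $kh$ surviving symbols releases a member of $Y$ with probability
$$\frac au\Big(1-\frac1u\Big)^{|U_S|-1}\ge\frac a{eu}.$$
The probability that some such $Y$ stays wholly unknown is at most $(eu/u')^ae^{-kha/(eu)}\le e^{-n}$. Take a union bound over $S$. ∎

*Proof of Theorem IV.2.* We may assume that $b\le2n^2$, since a taller code can be stacked from codes with heights in $[n^2,2n^2]$. Put $\gamma=c\epsilon$ for a small $c$, and let $F=b/\log n$. Define $x_0=\gamma^{-2}$ and
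$$x_{t+1}=\min\{e^{\sqrt{x_t}},\;Fx_t,\;k/\gamma\},$$
stopping when $k/\gamma$ is reached.

Start with the layer of Lemma IV.3. For each step, apply Lemma IV.4 with $u=K/x_t$ and $u'=K/x_{t+1}$, where $U_S$ is the set left by the previous layers. Apply it once more with $u=\gamma b$ and $u'=1$. Nothing then remains unknown, and using all layers in every round can only be faster.

A step that takes the first value in the minimum at least exponentiates $\sqrt{x_t}/4$. So there are at most $\log^*n$ such steps. At most $\log n/\log F$ steps take the second value, and one takes the third. This gives the stated number of rounds.

The layer for step $t$ has $O(b/\sqrt{x_t}+F)$ symbols per column. Every step but the last multiplies $x_t$ by at least $4$, so the first terms sum to $O(\gamma b)$. There are $o(\log n)$ steps, so the second terms sum to $o(b)$. The final layer has $O(\gamma b)$ symbols per column. For small enough $c$, the total is at most $(1+\epsilon)b$.

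Each symbol from Lemma IV.4 has expected degree at most $k/\gamma$. There are polynomially many such symbols, so by Chernoff's bound all their degrees are at most $2k/\gamma$ with probability $1-o(1)$. ∎

The bounds of Theorems IV.1 and IV.2 differ by $O(1/\epsilon+\log n\log\log n/\log^2b)$. For fixed $\epsilon$ and $b\ge\exp\sqrt{\log n\log\log n}$, the least number of rounds at constant rate is therefore
$$\log^*n+\frac{\log n}{\log b}+O(1).$$

## V. Decoding Latency

Let the master have $\rho$ processors, each of which releases one symbol per unit of time. Assume that the schedule, which depends only on $S$, is given. If the code needs exactly $D$ rounds, the best worst-case decoding time lies between $\max\{K/\rho,D\}$ and $K/\rho+D$. Dividing the work by $\rho$, as in [1], is thus accurate in the worst case up to a constant factor exactly when $\rho=O(K/D)$.

For the Mojette code of Proposition II.2 with $b\gg k^2$, this requires $\rho=O(k)$, however large the product is. Theorem III.2 allows $\rho$ of order $K/n^{10}$ with no overhead. At constant rate, with fixed overhead and $b\ge n^{\Omega(1)}$, Theorem IV.2 allows $\rho$ of order $K/\log^*n$, and Theorem IV.1 shows that this order is best possible.

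## VI. Conclusion

At constant rate and polynomial degree, exactly MDS array BP-XOR codes need a polynomial number of rounds, and a polynomial number suffices. With any fixed overhead $0<\epsilon\le1$ and height $n^{\Omega(1)}$, the least number of rounds is $\log^*n+O(1)$.

Three gaps remain. We have not determined the exponent between $n/\log n$ and $n^{10}$. For exact codes of unrestricted degree, our lower bound is only logarithmic. We also do not know whether the term $C/\epsilon$ in Theorem IV.2 is necessary for all codes, as it is for the ensembles of [7].

## Appendix A: Proof of Proposition II.2

The code sums the entries $(z,l)$, with $0\le z<b$ and $0\le l<k$, along the lines $z+pl=\text{const}$. Each column has one slope $p$. Keep $k$ consecutive slopes $p_0,\dots,p_0+k-1$, all of absolute value at most $k$. Define $\alpha(0)=0$ and $\alpha(l+1)=\alpha(l)-(p_0+k-2-l)$, so that $|\alpha(l)|\le k^2$.

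Let $z\ge\alpha(l)+a+1$, and let $p$ be a surviving slope. If $l<k-1$ and $p\le p_0+k-1-l$, then $z-p\ge\alpha(l+1)+a$. Otherwise $l>0$ and $z+p\ge\alpha(l-1)+a$. Thus every surviving line through $(z,l)$ contains a point in an adjacent row on or to the right of the curve $\alpha+a$.

A half-turn of the grid preserves slopes and gives a corresponding curve on the right. Suppose that all entries between the two curves are unknown, and that the curves are at least $4k$ apart in every row. Each entry is at least $2k$ away from one of the curves, so the argument for the other curve applies to it. Hence the region stays unknown for one more round after each curve moves inward by one. The curves can start within $O(k^2)$ of the ends of the grid, which gives the bound. ∎

## Appendix B: Proof of the Second Bound in Theorem III.1

We keep the notation of that proof. For a coded symbol $f$, let $w(v,f)=\Pr[M_S(v)=f]$. Then $\sum_fw(v,f)=1$ and $\sum_vw(v,f)\le1$. Let $Y_v$ be the sum of $w(v,f)$ over the surviving $f\ne M_S(v)$. By $(*)$,
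$$\mathbb E\sum_{v:\,\tau_v\ge t}Y_v\le(\mu_t+\epsilon)K.\tag{3}$$

Fix $v$ and an integer $h$ with $2\le h\le qn/2$, and put $\lambda=(q/2)^h$. Give each column the total weight $w(v,\cdot)$ of its symbols. Call it *heavy* if this weight exceeds $\lambda^2$, and *light* otherwise. If $Y_v\le\lambda^2$, then at most one heavy column survives, and the surviving light columns weigh at most $2\lambda^2$.

If there are at least $h$ heavy columns, the first event has probability at most $hq^{h-1}$. Otherwise $S$ misses every heavy column with probability at least $\lambda$, and then $M_S(v)$ lies in a light column. So the total light weight $W$ is at least $\lambda$.

The surviving light weight has mean $rW$. Its variance is at most $r\lambda^2W$, because distinct columns survive with negative correlation. By Chebyshev's inequality, the second event has probability at most $4\lambda/r$; this bound is trivial if $4\lambda>r$.

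In both cases $\Pr[Y_v\le\lambda^2]\le Ce^{-ch}$. With (3), this gives
$$\mu_{t-1}\le(2/q)^{2h}(\mu_t+\epsilon)+Ce^{-ch}.$$
Put $z_t=\mu_t+\epsilon+(q/2)^{qn}$, and choose
$$h=\Big\lfloor\frac{\log(1/z_t)}{4\log(2/q)}\Big\rfloor\le\frac{qn}4.$$
We obtain $z_{t-1}\le Cz_t^{\,c}$ with $0<c<1$. If $h<2$, this holds after enlarging $C$. Since $z_0\ge1$, iteration gives $c^D\log(1/z_D)\le\log C/(1-c)$. As $\log(1/z_D)=\Omega(L)$, the bound follows. ∎

## Appendix C: Proof of Lemma IV.3

The function $-\log(1-z)+\gamma(1-z)^{-1/2}$ has nonnegative Taylor coefficients and integral $1+2\gamma$ over $[0,1]$. Choose a truncation $g(z)=\sum_{d\le d_0}g_dz^{d-1}$ such that
$$g(z)\ge-\log(1-z)+\tfrac\gamma2(1-z)^{-1/2}\qquad(0\le z\le1-\gamma^2).$$
For each column and each tuple in $V^d$, include an independent Poisson number of copies of the tuple, with mean $g_db/(dK^d)$. A tuple stands for the sum of its distinct entries. Each column has expected height at most $(1+2\gamma)b$. Since $b\ge\log^2n$, all heights are at most $(1+3\gamma)b$ with probability $1-o(1)$.

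Fix $S$. Consider the slower decoder that uses a tuple only when exactly one of its positions is unknown. Let $U_t$ be its unknown set and $\mu_t=|U_t|/K$. To run $t$ rounds, we need only expose the tuples with at most one position in $U_{t-1}$. Given this history, the members of $U_t$ stay unknown in round $t+1$ independently, each with probability
$$\exp\big(g(1-\mu_{t-1})-g(1-\mu_t)\big).$$
For $t=0$, the first term is read as zero.

The corresponding deterministic recursion is solved by $\bar\mu_0=1$ and $\bar\mu_{t+1}=e^{-g(1-\bar\mu_t)}$. While $\bar\mu_t\ge\gamma^2$, we have
$$\sqrt{\bar\mu_{t+1}}\le\sqrt{\bar\mu_t}\,e^{-\gamma/(4\sqrt{\bar\mu_t})}\le\sqrt{\bar\mu_t}-\gamma/8.$$
Hence $\bar\mu_{t_0}<\gamma^2$ for some $t_0\le8/\gamma+1$.

By continuity, there is a $\zeta=\zeta(\gamma)>0$ such that $\mu_{t_0}<\gamma^2$ whenever each $\mu_t$ with $t\le t_0$ is within $\zeta$ of its conditional mean. By Hoeffding's inequality, this fails with probability at most $2t_0e^{-2\zeta^2K}$. Since $K/n\to\infty$, a union bound over the at most $2^n$ sets $S$ completes the proof. ∎
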